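# Stability of isolated KKT points in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A KKT point is called stable if every problem whose derivatives are uniformly close to the given ones has a KKT point nearby. We study isolated KKT points of unconstrained $C^\infty$ vector optimization problems in $n$ variables, for any closed, convex, pointed ordering cone with nonempty interior. Let $r$ be the rank of the Jacobian at the point. Stability requires a strictly positive multiplier, and for $r=0$ it reduces to the stability of one weighted sum. For $r\ge1$ and $n\ge\max\{3r+8,4r+5\}$, we prove that a point with such a multiplier is stable if and only if an obstruction in the algebraic K-theory group $\pi_{r+1}\mathrm{Wh}(*)$ is nonzero. Every element of this group occurs. In this range of dimensions, stable isolated KKT points exist for $r=2,4,6$ and do not exist for $r=1,3,5$. Weighted sums detect the stability of isolated KKT points for two objectives and $n\ge11$, but fail to do so for three or more objectives and $n\ge14$. We also obtain polynomial examples, including, by a theorem of Watanabe, one with three objectives and six variables.

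**Key words:** vector optimization · KKT points · stability · scalarization · pseudoisotopy

**Mathematics Subject Classification:** 90C29 · 90C31 · 57R52 · 19D10

## 1 Introduction

Durea, Dutta and Tammer [3] proved that, under a Mangasarian–Fromovitz condition, limits of approximate KKT points of a vector optimization problem are KKT points. In particular, small errors in the derivatives cannot create KKT points far from the true ones in a compact region. The present paper concerns the other half of the stability question: which true KKT points survive all small errors? Only these points can be certified from inexact derivatives.

For scalar problems this question has a long history. It includes Kojima's strong stability [10], the local Morse theory of Gromoll and Meyer [6], and King's work on Morse approximations of an isolated critical point [9]; see also [18, Section 6]. For systems of equations, persistence of a zero is an extension problem for maps into spheres [5]. In vector optimization, critical point theory goes back to Smale [17], and an index for critical points was proposed in [13].

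These approaches suggest that a KKT point persists because some scalarization has an essential critical point there, or because the KKT equations carry a nonzero degree. With $m$ objectives one also expects stable points to come in $(m-1)$-dimensional families, as the weights vary. We show that both expectations can fail as soon as $m\ge3$, and we identify the obstruction responsible.

Consider an isolated KKT point of an unconstrained smooth problem, and let $r$ be the rank of the Jacobian there. Without a strictly positive multiplier the point is unstable. If $r=0$, the question is a scalar one. In the remaining case, for $n\ge\max\{3r+8,4r+5\}$, stability is equivalent to the nonvanishing of one element of $\pi_{r+1}\mathrm{Wh}(*)$, where $\mathrm{Wh}$ is Waldhausen's smooth Whitehead space. The known values of these groups give the following answer, for every ordering cone and every $m>r$.

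| rank $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| valid for $n\ge$ | 11 | 14 | 17 | 21 | 25 | 29 |
| obstruction group | $0$ | $\mathbb Z/2$ | $0$ | $\mathbb Z$ | $0$ | $\mathbb Z/2$ |
| stable isolated KKT points exist | no | yes | no | yes | no | yes |

Our stable examples escape the usual tests. They are not stable critical points of any smooth monotone scalarization. They disappear under arbitrarily small errors in the Jacobian, if the perturbed matrix field need not be a derivative. After a homeomorphic change of variables they even become linear problems without KKT points.

The topological computations are quoted, not proved here. The relation between pseudoisotopies and families of functions without critical points is due to Cerf [2], and Eliashberg and Gromov [4] used it to force Lagrangian intersections. Our contributions are the reduction of KKT stability to this setting, the completeness of the obstruction for arbitrary smooth data, and its realization by smooth and polynomial problems. We do not treat non-isolated KKT points. For $r+4\le n<\max\{3r+8,4r+5\}$ we still obtain an exact criterion, but it involves groups that are not known in general.

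Section 2 reduces the problem to one family of scalar functions. Section 3 constructs the obstruction and proves that it is complete. Section 4 gives the examples.

## 2 The general case

Throughout, smooth means $C^\infty$, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. Let $Y=\mathbb R^m$. We consider
$$(\mathcal P)\qquad \text{minimize } f(x),\quad x\in\mathbb R^n,$$
under the following standing assumptions:

$(A_K)$ the ordering cone $K\subset Y$ is closed, convex and pointed, and $\operatorname{int}K\neq\emptyset$;

$(A_f)$ the map $f:\mathbb R^n\to Y$ is smooth.

Fix $e\in\operatorname{int}K$ and put $\Lambda:=\{\lambda\in K^*\mid\lambda(e)=1\}$. This is a compact convex set of dimension $m-1$. A point $x$ is a *KKT point* if $\lambda\circ\nabla f(x)=0$ for some $\lambda\in\Lambda$. Such a $\lambda$ is a *multiplier*, and it is *strictly positive* if it lies in $\operatorname{ri}\Lambda=\Lambda\cap\operatorname{int}K^*$.

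**Definition 2.1** *A KKT point $\bar x$ is stable if for every open neighborhood $U$ of $\bar x$ there is $\delta>0$ such that every smooth $\tilde f:U\to Y$ with $\sup_U\|\nabla\tilde f-\nabla f\|<\delta$ has a KKT point in $U$.*

For $m=1$ we speak of a stable critical point. A stable critical point of a weighted sum $\lambda\circ f$, $\lambda\in\Lambda$, is clearly a stable KKT point.

**Remark 2.2** The results are local. They therefore apply under fixed smooth equality constraints with surjective derivative, with $n$ the dimension of the feasible manifold. Moreover, consider a constraint $h(x)\in-Q$ near a strictly feasible point satisfying the Mangasarian–Fromovitz condition of [3]. There the KKT points of [3, Definition 2.3] are those of $(\mathcal P)$ for the objective $(f,h)$ and the cone $K\times Q$.

**Proposition 2.3** *An isolated KKT point without a strictly positive multiplier is unstable.*

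**Proof.** Take $\lambda_0\in\operatorname{ri}\Lambda$ and $f_t:=(1-t)f+t(\lambda_0\circ f)e$ for $0<t<1$. Then $\lambda\circ f_t=((1-t)\lambda+t\lambda_0)\circ f$. So every KKT point of $f_t$ is a KKT point of $f$ with a strictly positive multiplier. There is none near the given point. Let $t\to0$. □

We may thus assume:

$(A_{\bar x})$ $\bar x$ is an isolated KKT point with a multiplier $\bar\lambda\in\operatorname{ri}\Lambda$, and $r:=\operatorname{rank}\nabla f(\bar x)$.

Let $R$ be the range of $\nabla f(\bar x)$, and write $\ker\bar\lambda=R\oplus R'$. Decompose
$$f-f(\bar x)=g\,e+y+w,\qquad g\in\mathbb R,\quad y\in R\cong\mathbb R^r,\quad w\in R'. \tag{1}$$
The map $y$ is a submersion at $\bar x$. We use it as part of local coordinates $x=(z,y)\in\mathbb R^q\times\mathbb R^r$ centered at $\bar x$, where $q=n-r$. Then $\nabla g(0)=0$ and $\nabla w(0)=0$.

Identify $\lambda\in\Lambda$ with its restrictions $(\mu,\nu)$ to $R$ and $R'$. Then $\Lambda$ becomes a compact convex neighborhood of the origin, and the KKT condition reads
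$$\nabla g+\mu\nabla y+\nu\nabla w=0,\qquad(\mu,\nu)\in\Lambda .$$
If $\nabla_zg=0$ at a point near $0$, this condition holds there with $\nu=0$ and $\mu=-\nabla_yg$. Since $\bar x$ is isolated, we get $q\ge1$ and:

$(A_g)$ $g(0)=0$, $\nabla g(0)=0$, and $\nabla_zg\ne0$ on a punctured neighborhood of $0$.

**Definition 2.4** *A function $g$ satisfying $(A_g)$ is removable if for every small open neighborhood $N$ of $0$ there is a smooth $\tilde g$ that equals $g$ outside a compact subset of $N$ and satisfies $\nabla_z\tilde g\neq0$ on $N$.*

No smallness is required in this definition. To recover it we need a special cut-off function. Fix a smooth vector field $v$ on the punctured neighborhood, tangent to the slices $y=\text{const}$, with $vg=1$. Here $vg$ denotes the derivative of $g$ along $v$. One choice is $v=\nabla_zg/|\nabla_zg|^2$.

Given a small $\rho>0$, there is $\eta_0>0$ with the following property. Each $x$ with $\rho/4\le|x|\le\rho$ and $|g(x)|\le\eta_0$ flows along $\pm v$ to a point $P(x)\in\{g=0\}$, and $|P(x)-x|<\rho/8$. Let $\beta_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,\rho/2]$ and to $0$ on $[3\rho/4,\infty)$. Then $\beta_0(|P(x)|)$ extends to a smooth function $\beta$ on $\{|g|\le\eta_0\}$ with
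$$v\beta=0,\qquad \beta=1\text{ on }B_{\rho/4},\qquad\beta=0\text{ outside }B_\rho. \tag{2}$$

**Lemma 2.5** *If $g$ is removable, then for every $\delta>0$ the function in Definition 2.4 can be chosen with $\sup\|\nabla\tilde g-\nabla g\|<\delta$.*

**Proof.** Choose $\rho$ with $B_\rho\subset N$ and $\|\nabla g\|<\delta/4$ on $B_\rho$, and take $\beta$ as in (2). Choose $0<\eta<\eta_0/4$ with $3\eta\sup\|\nabla\beta\|<\delta/2$. Let $N'\subset B_{\rho/4}$ be a closed ball about $0$ on which $|g|\le\eta$, and let $\tilde g$ be given by Definition 2.4 for $\operatorname{int}N'$. Since $\tilde g$ has no interior extremum on any slice of $N'$, we have $|\tilde g|\le\eta$ on $N'$.

For small $\epsilon>0$ choose a smooth $\varphi:\mathbb R\to\mathbb R$ with $0<\varphi'\le2$, $\varphi(t)=\epsilon t$ for $|t|\le\eta$, and $\varphi(t)=t$ for $|t|\ge3\eta$. Put
$$\hat g:=g+\beta\,(\varphi(\tilde g)-g)$$
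on $\{|g|\le\eta_0\}$, and $\hat g:=g$ elsewhere.

On $N'$ we have $\hat g=\epsilon\tilde g$. Hence $\nabla_z\hat g\neq0$ there, and $\|\nabla\hat g-\nabla g\|<\delta$ if $\epsilon$ is small. At the remaining points of $B_\rho\cap\{|g|\le\eta_0\}$,
$$v\hat g=1-\beta+\beta\varphi'(g)>0,\qquad\|\nabla\hat g-\nabla g\|\le\|\nabla g\|+3\eta\|\nabla\beta\|<\delta .$$
So $\hat g$ is the required function. □

**Theorem 2.6** *Assume $(A_{\bar x})$. Then $\bar x$ is unstable if and only if the function $g$ in (1) is removable.*

**Proof.** Suppose that $\bar x$ is unstable. Then there are maps $f_k=g_ke+y_k+w_k$, vanishing at $0$ and without KKT points in a fixed neighborhood, that converge in $C^1$ to $f-f(\bar x)$. The maps $\zeta_k:=(z,y_k)$ converge in $C^1$ to the identity. On a fixed small ball, $\bar g_k:=g_k\circ\zeta_k^{-1}$ is therefore defined for large $k$ and converges to $g$ in $C^1$.

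A zero of $\nabla_z\bar g_k$ would give a KKT point of $f_k$, with $\nu=0$ and the small vector $\mu=-\nabla_y\bar g_k$. Hence $\nabla_z\bar g_k\ne0$. Let $\chi$ be a cut-off function supported in $N$ and equal to $1$ near $0$. Since $\nabla_zg$ is bounded away from zero near the support of $1-\chi$ in that ball, $g+\chi(\bar g_k-g)$ satisfies Definition 2.4 for large $k$.

Conversely, suppose that $g$ is removable. We first make $w$ vanish near $0$ without creating KKT points. Let $U$ be a small ball in which $0$ is the only KKT point. We choose small positive numbers in the order $t$, then $\rho$ and $\tau$, then $\eta$.

Take a smooth $a:[0,\infty)\to[0,1]$ with $a=0$ near $0$, $a=1$ on $[\eta,\infty)$, and $|sa'(s)|\le\tau$ for all $s$. The map $S(w):=a(|w|)w$ satisfies
$$|S(w)-w|\le\eta,\qquad\nabla S=aI+E,\qquad\|E\|\le\tau .$$
Let $\chi$ take values in $[0,1]$, be supported in $B_\rho$, and equal $1$ on $B_{\rho/2}$. Put
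$$\tilde w:=w+\chi(S(w)-w),\qquad\tilde f:=ge+(1-t)(y+\tilde w).$$
Then $\tilde w=0$ near $0$. Since $\nabla w(0)=0$, the derivative $\nabla\tilde f$ is as close to $\nabla f$ as we wish.

Let $x\in U$ be a KKT point of $\tilde f$ with multiplier $(\mu,\nu)$. If $x\notin B_\rho$, it is also a KKT point of $f$, because $(1-t)\Lambda\subset\Lambda$. This is impossible, so $x\in B_\rho$. Set
$$b:=1-\chi+\chi a(|w|)\in[0,1],\qquad\mu':=(1-t)\mu,\qquad\nu':=(1-t)\nu(bI+\chi E).$$
The KKT condition at $x$ becomes
$$\nabla g+\mu'\nabla y+\nu'\nabla w=-(1-t)\,\nu(S(w)-w)\,\nabla\chi. \tag{3}$$
For fixed $\rho$ the right side is $O(\eta)$. The $y$-components of (3) show that $\mu'$ is arbitrarily small when $\rho$, and then $\eta$, are small. Therefore
$$(\mu',\nu')=(1-t)b(\mu,\nu)+\big((1-b)\mu',\,(1-t)\chi\nu E\big)\in(1-t)\Lambda+t\Lambda=\Lambda .$$

On $\rho/2\le|x|\le\rho$, the quantity $\min_{\lambda\in\Lambda}\|\lambda\circ\nabla f(x)\|$ has a positive lower bound. So (3) is impossible there for small $\eta$. On $B_{\rho/2}$ the right side of (3) vanishes, so $x$ is a KKT point of $f$ and $x=0$.

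Finally, use Lemma 2.5 to change $g$ slightly inside a ball on which $\tilde w=0$. In that ball the KKT condition would force the $z$-gradient of the new function to vanish. Hence the resulting map has no KKT point in $U$. □

**Corollary 2.7** *Let $\bar x$ be an isolated KKT point with $\nabla f(\bar x)=0$, and let $\bar\lambda\in\operatorname{ri}\Lambda$. Then $\bar x$ is stable if and only if it is a stable critical point of $\bar\lambda\circ f$.*

**Proof.** Theorem 2.6, applied to $f$ and to $\bar\lambda\circ f$, involves the same function $g$. □

## 3 The case of positive rank

We first recall the topological results that we use. Let $V$ be a compact smooth manifold and $I=[-1,1]$.

The *pseudoisotopy group* $\mathcal C(V)$ consists of the diffeomorphisms of $I\times V$ that are the identity near $(\{-1\}\times V)\cup(I\times\partial V)$ and have the form $\mathrm{id}\times\phi$ near $\{1\}\times V$. Let $\mathcal E(V)$ be the space of smooth functions on $I\times V$ that have no critical points and agree near the boundary with the projection $\mathrm{pr}$ onto $I$.

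As usual, compact families are taken to be smooth and to satisfy the boundary conditions on a common neighborhood. An embedding $V'\to V$ of codimension zero induces maps of these spaces by extension. We write $D^k$ for the $k$-dimensional disc.

**(T1)** [2] The map $\Phi\mapsto\mathrm{pr}\circ\Phi$ is a weak homotopy equivalence $\mathcal C(V)\to\mathcal E(V)$, compatible with extension.

**(T2)** [8, 19] There are a homotopy functor $\mathrm{Wh}$ and homomorphisms $\sigma_V:\pi_j\mathcal C(V)\to\pi_{j+2}\mathrm{Wh}(V)$, natural for embeddings of codimension zero. They are bijective if $\dim V\ge\max\{2j+9,3j+7\}$.

**(T3)** [1, 14, 15] For $k=2,\dots,7$, the groups $\pi_k\mathrm{Wh}(*)$ are $0,\ \mathbb Z/2,\ 0,\ \mathbb Z,\ 0,\ \mathbb Z/2$. For $k=5,9,13,\dots$, the group $\pi_k\mathrm{Wh}(*)$ has an element of infinite order.

**(T4)** [7, 16] The space $\mathcal C(D^k)$ is weakly contractible for $k\le2$, and $\mathcal C(D^3)$ is weakly equivalent to $\mathrm{Diff}(D^4\text{ rel }\partial)$.

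In this section $g$ satisfies $(A_g)$ with $r\geq1$, and $g_y:=g(\cdot,y)$. On the slice $y=0$ we keep the notation $v$ for the field chosen in Section 2.

Following the idea of [6], a *block* is a small compact connected $q$-manifold with corners $W\subset\mathbb R^q$ with these properties for some $\eta>0$:

- $0\in\operatorname{int}W$ and $|g_0|\le\eta$ on $W$;
- $\partial W$ consists of the two sets $W\cap\{g_0=\pm\eta\}$ and a side to which $v$ is tangent.

We put $V:=W\cap\{g_0=-\eta\}$, so that $\dim V=q-1$.

Arbitrarily small blocks exist. Take $\beta$ from (2), a number $0<\eta<\eta_0$, and a regular value $c_0\in(0,1)$ of $\beta(\cdot,0)$ on the manifold $\{g_0=0\}\setminus\{0\}$. Since $v\beta=0$ and $vg=1$, the differentials of $g_0$ and $\beta(\cdot,0)$ are independent along $\{\beta=c_0\}$. So the component of $0$ in $\{|g_0|\le\eta,\ \beta(\cdot,0)\ge c_0\}$ is a block.

Let $\mathcal F(W)$ be the space of smooth functions on $W$ that have no critical points and equal $g_0$ near $\partial W$. Choose $\chi\in C_c^\infty(\operatorname{int}W)$ equal to $1$ near $0$, and set
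$$\gamma_y:=g_0+\chi(g_y-g_0).$$
For small $b>0$, the gradients of the functions $\gamma_y$, $|y|\le b$, are bounded away from zero on $W\cap\operatorname{supp}(1-\chi)$. Hence $\gamma_y\in\mathcal F(W)$ for $0<|y|\le b$.

Fix $\theta_0:=(1,0,\dots,0)\in S^{r-1}$. Choose a vector field $\xi$ on $W$ with $\xi\gamma_{b\theta_0}=1$ and $\xi=v$ near $\partial W$. Its flow identifies $W$ with $[-\eta,\eta]\times V$, and $\gamma_{b\theta_0}$ with the projection. In particular, $V$ is connected, and after rescaling the interval, $\mathcal F(W)$ is identified with $\mathcal E(V)$. By (T1), the family $\theta\mapsto\gamma_{b\theta}$ defines a class
$$c(W)\in\pi_{r-1}\mathcal C(V).$$
It does not depend on $\chi$, on $\xi$, or on the small number $b$, since any two choices can be joined continuously.

**Lemma 3.1** *If $W'\subset\operatorname{int}W$ are blocks, there is an embedding $i:V'\to\operatorname{int}V$ of codimension zero with $i_*c(W')=c(W)$. Given $W$, one can choose $W'$ so that $i$ is null-homotopic.*

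**Proof.** Take $\chi$ supported in $\operatorname{int}W'$, and take $\xi=v$ outside a compact subset of $\operatorname{int}W'$. These choices serve for both blocks. Let $i$ be given by the backward flow of $\xi$. In the product structure of $W$ we have $W'=[-\eta',\eta']\times i(V')$, and all $\gamma_{b\theta}$ equal the projection outside $W'$. This proves the first assertion.

The map $i$ is the composition $V'\subset W'\subset W\to V$. It is null-homotopic whenever $W'$ lies in a ball contained in $W$. □

The next criterion holds in all dimensions.

**Theorem 3.2** *The function $g$ is removable if and only if $c(W)=0$ for every block $W$.*

**Proof.** Suppose that $g$ is removable. Apply Definition 2.4 with $N\subset\operatorname{int}\{\chi=1\}\times\{|y|<b\}$. The functions $g_0+\chi(\tilde g(\cdot,y)-g_0)$, $|y|\le b$, belong to $\mathcal F(W)$ and equal $\gamma_y$ for $|y|=b$. Thus $c(W)=0$.

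Conversely, given $N$, choose $W$ and $b$ with $W\times\{|y|\le b\}\subset N$. Since $c(W)=0$, there is a smooth family $\tilde\gamma_y\in\mathcal F(W)$, $|y|\le b$, equal to $\gamma_y$ for $|y|\ge b/2$. We must correct for the difference between $\gamma_y$ and $g_y$. We do so by compressing this family into a much smaller parameter ball.

For $0<b'<b$, choose a smooth $s:[0,b']\to[0,b]$ that is linear near $0$, positive on $(0,b']$, equal to the identity near $b'$, and satisfies $s(b'/2)=3b/4$. With $\theta=y/|y|$, put
$$\Gamma_y:=\begin{cases}\tilde\gamma_{s(|y|)\theta},&|y|\le b'/2,\\ \gamma_{s(|y|)\theta},&b'/2\le|y|\le b'.\end{cases}$$
This is a smooth family in $\mathcal F(W)$. On $W\cap\operatorname{supp}(1-\chi)$, its gradients have a positive lower bound that is independent of $b'$. Define
$$\tilde g(\cdot,y):=\Gamma_y+(1-\chi)(g_y-g_0).$$
The last term is $O(b')$ in $C^1(W)$, so $\nabla_z\tilde g\neq0$ for small $b'$. Also, $\tilde g=g$ near the boundary of $W\times\{|y|\le b'\}$. Extending $\tilde g$ by $g$ completes the proof. □

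Under $(A_{\bar x})$ with $r\geq 1$, we define the *obstruction*
$$o(f,\bar x)\in\pi_{r+1}\mathrm{Wh}(*)$$
as the image of $\sigma_Vc(W)$ under the map induced by $V\to*$. Here $\bar\lambda$, the coordinates and $v$ are kept fixed. Any two blocks contain a common smaller one, so by Lemma 3.1 the obstruction does not depend on $W$. The dimension condition we need is:

$(A_{n,r})$ $\quad n\ge\max\{3r+8,\,4r+5\}$.

We can now prove our main result.

**Theorem 3.3** *Assume $(A_{\bar x})$ with $r\ge1$.*

*(i) If $o(f,\bar x)\neq0$, then $\bar x$ is stable.*

*(ii) Under $(A_{n,r})$, the point $\bar x$ is stable if and only if $o(f,\bar x)\ne0$.*

*(iii) If $n\le r+3$, then $\bar x$ is unstable.*

**Proof.** Part (i) follows from Theorems 2.6 and 3.2. For the other parts, fix a block $W$, and choose $W'$ as in Lemma 3.1 with $i$ null-homotopic. By the same two theorems, instability follows once we show $c(W)=0$.

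(ii) Suppose that $o(f,\bar x)=0$. The map $i$ factors through a point up to homotopy, and $\mathrm{Wh}$ is a homotopy functor. Hence
$$\sigma_Vc(W)=i_*\sigma_{V'}c(W')$$
is the image of $o(f,\bar x)$ under a map $\pi_{r+1}\mathrm{Wh}(*)\to\pi_{r+1}\mathrm{Wh}(V)$. It is therefore zero. Condition $(A_{n,r})$ says that $\dim V=n-r-1\ge\max\{2r+7,3r+4\}$. By (T2) with $j=r-1$, the map $\sigma_V$ is injective, so $c(W)=0$.

(iii) Here $\dim V\le2$, and we claim that $i(V')$ lies in a disc in $V$. This is clear in dimensions $0$ and $1$. In dimension $2$, the surface $V'$ has boundary, since $i$ is null-homotopic. Each boundary circle of $i(V')$ is null-homotopic in $V$ and so bounds a disc. If one of these discs contains $i(V')$, we are done. Otherwise they cap $i(V')$ off to a closed surface, which must be $V$. Then $\pi_1(V')\to\pi_1(V)$ is onto and trivial, so $V$ is a sphere, and the claim again holds.

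Thus $c(W)$ comes from $\pi_{r-1}\mathcal C(D^{q-1})$, which vanishes by (T4). □

In particular, under $(A_{n,r})$ the vanishing of the obstruction is independent of all choices. We record two consequences.

**Corollary 3.4** *Let $r\in\{1,3,5\}$ and assume $(A_{n,r})$. Then every isolated KKT point with Jacobian of rank $r$ is unstable.*

**Proof.** Combine Proposition 2.3, Theorem 3.3(ii) and (T3). □

**Corollary 3.5** *Let $m=2$, and let $n\le4$ or $n\ge11$. An isolated KKT point is stable if and only if it is a stable critical point of some weighted sum $\lambda\circ f$, $\lambda\in\Lambda$.*

**Proof.** The rank at a KKT point is $0$ or $1$. Points of rank $1$ are unstable by Proposition 2.3, Theorem 3.3(iii) and Corollary 3.4. For rank $0$, apply Corollary 2.7. □

## 4 The smooth and polynomial examples

We now realize every obstruction. Let $q,r\ge1$ and $\alpha\in\pi_{r-1}\mathcal C(D^{q-1})$. Write $z=(z_1,z')$, and represent $\alpha$ by a smooth family $\Phi_\theta$, $\theta\in S^{r-1}$, of pseudoisotopies of the cube $I\times I^{q-1}$, with $\Phi_{\theta_0}=\mathrm{id}$.

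Extend $\Phi_\theta$ to a diffeomorphism of $\mathbb R^q$, by $\mathrm{id}\times\phi_\theta$ above the cube and by the identity elsewhere. Let $G_\theta$ be its first component and $X_\theta:=(\nabla\Phi_\theta)^{-1}e_1$. Then $X_\theta G_\theta=1$. Outside a compact subset of the open cube, $G_\theta=z_1$ and $X_\theta=e_1$.

For $y\neq0$ and $\theta=y/|y|$, put
$$X(z,y):=X_\theta(z/|y|^2),\qquad\Psi(z,y):=\big(|y|^2\Phi_\theta(z/|y|^2),\,y\big).$$
For $y=0$ put $X:=e_1$ and $\Psi:=\mathrm{id}$. The field $X$ acts in the $z$-directions. It is smooth away from the origin and equals $e_1$ outside
$$Z:=\{(z,y)\mid|z|_\infty\le|y|^2\}.$$
Since $\Phi_\theta-\mathrm{id}$ is uniformly bounded, $\Psi$ is a homeomorphism of $\mathbb R^n$. Away from the origin, the curves $t\mapsto\Psi^{-1}(t,z',y)$ are the integral curves of $X$.

**Definition 4.1** *A smooth $g:\mathbb R^n\to\mathbb R$ is adapted to $\Phi$ if $g(0)=0$, $\nabla g(0)=0$ and $Xg>0$ on $\mathbb R^n\setminus\{0\}$.*

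The doubling in the next lemma is in the spirit of Looijenga's construction of polynomial singularities [12].

**Lemma 4.2** *Every family $\Phi$ has an adapted function. If $r$ is even, then $2\alpha$ has a representative with an adapted polynomial.*

**Proof.** Let $\omega\ge0$ be a smooth function with zero set exactly $Z$. Put
$$g(z,y):=e^{-1/|y|^2}\,|y|^2G_\theta(z/|y|^2)+\int_0^{z_1}\omega(t,z',y)\,dt,$$
where the first term is $0$ for $y=0$. That term is smooth, because the derivatives of its non-exponential factor grow locally at most like powers of $1/|y|$. The integral vanishes on $Z$, and $X=e_1$ outside $Z$. Hence $Xg=e^{-1/|y|^2}+\omega$, which is positive away from the origin. Also $g(0)=0$ and $\nabla g(0)=0$.

Now let $r$ be even. The map $(\theta_1,\theta')\mapsto(\theta_1^2-|\theta'|^2,\,2\theta_1\theta')$ of $S^{r-1}$ is even, fixes $\theta_0$, and has degree $2$. Composing with it, we obtain a representative of $2\alpha$ with $\Phi_{-\theta}=\Phi_\theta$.

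By $C^1$ approximation and symmetrization, there is a polynomial $p_0(z,\theta)$, even in $\theta$, with $X_\theta p_0>0$ for $|z|\le3\sqrt q$ and $\theta\in S^{r-1}$. Put
$$p(z,\theta):=p_0(z,\theta)+z_1\big(|z|^2/4q\big)^L .$$
For a large integer $L$ we have $X_\theta p>0$ everywhere, as we check in three regions.

- On $|z|\le\sqrt q$, the added term tends to zero in $C^1$.
- On $\sqrt q\le|z|\le3\sqrt q$, we have $X_\theta=e_1$, and the added term is nondecreasing in $z_1$.
- On $|z|\ge3\sqrt q$, its $z_1$-derivative is at least $(|z|^2/4q)^L$, which exceeds $|\partial_1p_0|$.

Set $g(z,y):=|y|^{4L+2}p(z/|y|^2,\,y/|y|)$. A monomial $z^a\theta^b$ of $p_0$ contributes $z^ay^b|y|^{4L+2-2|a|-|b|}$. For large $L$ the last exponent is even and positive. So $g$ is a polynomial without terms of degree less than two.

For $y\ne0$ we have $Xg=|y|^{4L}X_\theta p>0$. For $y=0$ we have $g=z_1(|z|^2/4q)^L$, so $Xg>0$ when $z\neq0$. □

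Let $m>r$. Choose $\bar\lambda\in\operatorname{ri}\Lambda$, identify $\mathbb R^r$ with a subspace of $\ker\bar\lambda$, and put
$$f(z,y):=g(z,y)\,e+y. \tag{4}$$
The argument for part (iv) below is modeled on the homotopical triviality of nonsingular closed forms studied in [11].

**Theorem 4.3** *Let $g$ be adapted to a representative of $\alpha$, and let $f$ be given by (4). Then $0$ is the only KKT point of $f$, it satisfies $(A_{\bar x})$ with rank $r$, and the following hold.*

*(i) The point $0$ is stable if and only if $\alpha\ne0$. For the field $v=X/(Xg)$, the obstruction $o(f,0)$ is the image of $\alpha$ in $\pi_{r+1}\mathrm{Wh}(*)$.*

*(ii) In suitable topological coordinates near $0$, the map $f$ is the linear map $(t,z',y)\mapsto te+y$, which has no KKT points.*

*(iii) If $u:Y\to\mathbb R$ is continuous and strictly increasing in the direction $e$, then $u\circ f$ is a topological coordinate near $0$. If $u$ is smooth and $\nabla u(0)\in K^*\setminus\{0\}$, then $0$ is not a stable critical point of $u\circ f$.*

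*(iv) There are continuous matrix fields $J$, uniformly as close to $\nabla f$ as we wish, with $\lambda\circ J(x)\neq0$ for all $x$ and all $\lambda\in\Lambda$.*

**Proof.** We have $\nabla_z(\lambda\circ f)=\nabla_zg$ for every $\lambda\in\Lambda$, and $\nabla_zg$ vanishes only at $0$. Together with $\nabla g(0)=0$, this gives the first assertions.

(i) Take $v=X/(Xg)$. The function $g_0$ is strictly increasing in $z_1$, and $v$ is parallel to $e_1$ on $y=0$. So there are arbitrarily small blocks
$$W=\{|z_1|\le a,\ z'\in D,\ |g_0|\le\eta\},$$
where $D$ is a disc, and for them $V\cong D$. We show that $c(W)=\alpha$.

First we construct $\gamma^0\in\mathcal F(W)$ with $\partial_1\gamma^0>0$ and $\gamma^0=\epsilon z_1$ near $0$. Let $\varphi$ be smooth and nondecreasing, zero near $0$, and the identity near $\pm\eta$. Let $\chi_1\in C_c^\infty(\operatorname{int}D)$ take values in $[0,1]$ and equal $1$ near $0$. The function
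$$g_0+\chi_1(z')(\varphi(g_0)-g_0)$$
vanishes near $0$ and equals $g_0$ near $\partial W$. Its $z_1$-derivative is nonnegative, and is zero only on a compact subset of $\operatorname{int}W$. Add $\epsilon\chi_2z_1$, where $\chi_2\in C_c^\infty(\operatorname{int}W)$ equals $1$ near that subset and $\epsilon>0$ is small. This gives $\gamma^0$.

For small $b$, let $\gamma^\theta$ equal $\epsilon b^2G_\theta(z/b^2)$ on the cube $|z|_\infty\le b^2$, and $\gamma^0$ elsewhere. In the product coordinates $(\gamma^0,z')$, this is the family $G_\theta$ inserted in a small box. It therefore represents $\alpha$.

Both $\gamma^\theta$ and $\gamma_{b\theta}$ have positive derivative along $X(\cdot,b\theta)$. For $\gamma_{b\theta}$ this follows from adaptedness where $\chi=1$. Elsewhere it follows from $X=e_1$ and the closeness of $\gamma_{b\theta}$ to $g_0$. Thus linear interpolation joins the two families in $\mathcal F(W)$. At $\theta_0$ we have $X=e_1$, so the product structures can be taken along the $z_1$-lines throughout this homotopy.

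Hence $c(W)=\alpha$. Lemma 3.1 and Theorems 2.6 and 3.2 now give (i).

(ii) The function $g\circ\Psi^{-1}$ is strictly increasing in its first variable. So $(t,z',y)\mapsto(g\circ\Psi^{-1}(t,z',y),z',y)$ is continuous and injective. By invariance of domain it is a homeomorphism onto an open set. Its composition with $\Psi$ gives the required coordinates.

(iii) In the coordinates of (ii), the map $(t,z',y)\mapsto(u(te+y),z',y)$ is continuous and injective. This proves the first assertion.

For smooth $u$ as stated, $\nabla u(\cdot)(e)>0$ near $0$. A critical point of $u\circ f+\epsilon y_1$ near $0$ must then satisfy $\nabla_zg=0$, so it is the origin. The origin is critical for at most one value of $\epsilon$.

(iv) For $t>0$, put $X_t(x):=\Psi^{-1}(\Psi(x)+te_1)-x$. This is a continuous, nowhere vanishing field on $\mathbb R^n$ with values in $\mathbb R^q$. On the sphere $\partial B_\rho$, we have $X_t/t\to X$ uniformly as $t\to0$. Thus $\langle\nabla_zg,X_t\rangle>0$ there for small $t$.

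It follows that $\nabla_zg:\partial B_\rho\to\mathbb R^q\setminus\{0\}$ is null-homotopic. It therefore has a nowhere vanishing continuous extension to $B_\rho$ with the same maximum norm. Replace $\nabla_zg$ by this extension in $\nabla f$ on $B_\rho$. The resulting field $J$ has the required property, and $J\to\nabla f$ uniformly as $\rho\to0$. □

The first assertion of (iii) covers all weighted sums and the nonlinear scalarizing functional $b\mapsto\min\{t\mid b\in te-K\}$. All their local critical groups at $0$ vanish. Part (iv) shows that no degree or extension obstruction applied to the KKT equations, as in [5], can prove stability.

**Corollary 4.4** *Let $r\ge1$ and $m>r$, let $K$ be any cone satisfying $(A_K)$, and assume $(A_{n,r})$.*

*(i) Every element of $\pi_{r+1}\mathrm{Wh}(*)$ is the obstruction of a smooth problem. Stable isolated KKT points of rank $r$ exist if and only if this group is nonzero. In particular, they exist for $r=2,4,6$.*

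*(ii) If $r$ is a multiple of $4$, there is a polynomial problem whose only KKT point has rank $r$ and is stable.*

*These examples can be chosen with properties (ii)–(iv) of Theorem 4.3.*

**Proof.** By (T2), $\pi_{r-1}\mathcal C(D^{q-1})\cong\pi_{r+1}\mathrm{Wh}(*)$. Apply Lemma 4.2, Theorem 4.3, Proposition 2.3, Theorem 3.3 and (T3). For (ii), take $\alpha$ of infinite order, so that $2\alpha\neq0$. □

Taking $r=2$, we see that the conclusion of Corollary 3.5 fails for every $m\ge3$ and every $n\ge14$.

Our last result uses Watanabe's theorem [20] that $\pi_1\mathrm{Diff}(D^4\text{ rel }\partial)$ has an element of infinite order. We cite it in preprint form, and no other result here depends on it.

**Corollary 4.5** *For every $m\ge3$ and every cone $K$ satisfying $(A_K)$, there is a polynomial map $f:\mathbb R^6\to\mathbb R^m$ whose only KKT point has rank two, is stable, and has properties (ii)–(iv) of Theorem 4.3. In fewer than six variables, no smooth problem has a stable isolated KKT point of rank two.*

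**Proof.** By (T4) and [20], there is $\alpha\in\pi_1\mathcal C(D^3)$ with $2\alpha\ne0$. Apply Lemma 4.2 and Theorem 4.3 with $q=4$ and $r=2$. The last assertion follows from Proposition 2.3 and Theorem 3.3(iii). □
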